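# Quantile Plateaus Are Rigid: Minimax Regret Sublinear in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds in tabular reinforcement learning (RL) normally pay for every state. We show that quantile objectives need not, when difficulty is measured by the root-level plateau threshold $\rho_\tau$ of Alipour-Vaezi, Zhong and Khodadadian. The reason is a rigidity property: decisions at histories of probability below $\rho_\tau$ cannot change the $\tau$-quantile, even if those histories together have probability one. Suppose that $\rho_\tau\ge\rho$ and that no nonterminal successor has probability above $\lambda=A^{-\theta}$. For fixed $\tau$, $A$ and $\lambda<1$, and sufficiently many episodes, we prove that the minimax regret is
$$\widetilde\Theta\Big(\frac{H}{\rho^2}\,\min\{S,\;A^H,\;\rho^{-1/\theta}\}^{(1-\theta)_+}\Big).$$
It is sublinear in $S$, and independent of $S$ when $A\lambda\le1$. With no restriction on the transitions, the worst case over all state spaces is $\widetilde\Theta(A^{H-1}/\rho^2)$. Linear dependence on $S$ returns if the plateau is assumed for only one optimal policy. Finally, the optimistic algorithm UCB–BQRL incurs regret $\Omega(HS^2A)$ on an instance with the largest possible plateau, under every buffer schedule.

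## 1 Introduction

Reinforcement learning (RL) studies how to act well in an environment that is known only through observed trajectories. For the expected return in a tabular Markov decision process (MDP), the worst-case cost is well understood. With $S$ states and $A$ actions, the number of episodes needed is proportional to $SA$ [5, 11]. Rarely visited states cannot be ignored, because small losses at many of them add up.

When reliability matters, one may instead maximize a $\tau$-quantile of the return [14]. Alipour-Vaezi, Zhong and Khodadadian [1] analyze this objective through a parameter $\rho_\tau$. It is the width of the flat part of the quantile function just left of $\tau$, minimized over deterministic history-dependent policies. Over $T$ episodes of horizon $H$, their algorithm UCB–BQRL has regret
$$O\big(He^{\tau/\rho_\tau}\big)+\widetilde O\big(cH^2\sqrt{SAT}/\tau\big),$$
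where the confidence multiplier $c$ itself grows with $S$. Their hard instances have two states, so they leave open how the optimal regret depends on $S$.

This paper determines that dependence. The plateau creates a gap in the possible values of $\mathbb P(\text{return}\ge v)$: no deterministic policy has a value strictly between $1-\tau$ and $1-\tau+\rho_\tau$. A modification that costs less than $\rho_\tau$ cannot carry a policy across this gap. The modified policy is again above the gap, so the argument can be repeated indefinitely. Small decision errors therefore do not accumulate, and each decision needs to be learned only to an accuracy set by the probability of its own history.

To state the rate, let $\lambda=A^{-\theta}$ bound the probability of every nonterminal successor, and assume $\rho_\tau\ge\rho$. For fixed $\tau$, $A$ and $\lambda<1$, and large enough $H$ and $T$, there are three regimes.

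| Regime | Minimax regret, up to logarithms |
|---|---|
| $A\lambda\le1$ | $H\rho^{-2}$ |
| $A\lambda>1$ and $S\le\rho^{-1/\theta}$ | $HS^{1-\theta}\rho^{-2}$ |
| $A\lambda>1$ and $S\ge\rho^{-1/\theta}$ | $H\rho^{-1-1/\theta}$ |

**Contributions.**

- **A rigidity property.** The quantile of a policy depends only on its decisions at histories of probability at least $\rho_\tau$.
- **A regret bound sublinear in $S$.** Our algorithm PX–QRL pays for an effective size $\Gamma\le\min\{S,A^{H-2}\}$ in place of $S$. One version needs no knowledge of $\rho_\tau$, $\lambda$ or $T$.
- **A matching lower bound.** No learner improves on $\Gamma$. The same construction limits how far the transient $e^{\tau/\rho_\tau}$ can be reduced when the plateau is unknown.
- **Two separations.** A margin at one optimal policy does not give these savings. UCB–BQRL does not obtain them even when $\rho_\tau=\tau$.

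## 2 Related Work

### 2.1 Risk-Sensitive MDPs

Li, Zhong and Brandeau [14] solve quantile MDPs with known dynamics. The recursion on a remaining target that we use is classical [18]. With unknown dynamics, [2] gives a regret bound exponential in $H$ under a different margin condition, and [1] introduces the plateau threshold. The later work [3] is an empirical study with neural critics. For conditional value-at-risk, the minimax regret has leading dependence $\sqrt{SAT}$ [7, 17, 10], so linearly many episodes in $S$ are still needed. To our knowledge, neither the rigidity property nor its effect on regret has been observed before.

### 2.2 Optimism and Reward-Free Exploration

Gap conditions give logarithmic regret for the expected return, with bounds that sum over state–action pairs [16]. Our exploration subroutine is assembled from known parts: the Q-learning analysis of [12], the batch schedule of [20], task-agnostic exploration [19], and bonuses of order $1/n$ [15]. Our lower bounds use standard changes of measure [4] and tree-shaped instances as in [11].

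### 2.3 Guarantees without State Dependence

Sparse sampling [13] avoids dependence on $S$ by calling a simulator at decision time. State-free RL [9] removes the cost of unreachable states. Bubeck and Munos [8] find a phase transition similar to ours in discounted planning against open-loop action sequences. Our learner has no simulator and competes with all deterministic history-dependent policies. Its backward fitting step is a form of policy search by dynamic programming [6].

## 3 Preliminaries

We use the model of [1]. There are $S$ states, $A\ge2$ actions and $H\ge2$ stages, numbered from $0$. Every episode starts at $\bar s$. The kernels $P_h$ are unknown, and the rewards $r_h(s,a)\in[0,1]$ are known and deterministic.

A history of length $h$ is a sequence $x=(s_0,a_0,\ldots,a_{h-1},s_h)$ with $s_0=\bar s$. Its *weight* and accumulated reward are
$$p(x)=\prod_{k<h}P_k(s_{k+1}\mid s_k,a_k),\qquad r(x)=\sum_{k<h}r_k(s_k,a_k).$$
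A policy $\pi\in\Pi_{\rm det}$ maps histories to actions. It produces $x$ with probability $p(x)$ if the actions in $x$ agree with $\pi$, and with probability zero otherwise.

Fix $\tau\in(0,1)$ and let $R^\pi$ be the return of $\pi$. Write
$$V(\pi)=\inf\{v:\mathbb P(R^\pi\le v)\ge\tau\},\qquad V^\star=\max_{\pi\in\Pi_{\rm det}}V(\pi).$$
A possibly randomized learner chooses $\pi^t\in\Pi_{\rm det}$ in episode $t$. Its regret is $\operatorname{Reg}_\tau(T)=\sum_{t<T}(V^\star-V(\pi^t))$. Logarithms are natural, and tildes hide powers of $\log(HT/\rho)$.

**Definition 1 (Plateau threshold [1]).** The plateau of a policy is $\rho(\pi)=\tau-\mathbb P(R^\pi<V(\pi))\in(0,\tau]$. The plateau threshold is $\rho_\tau=\min_{\pi\in\Pi_{\rm det}}\rho(\pi)$.

**Definition 2 (Diffuse transitions).** A state is *terminal* if it is absorbing and its rewards do not depend on the action. For $\lambda\in(0,1]$, an MDP is *$\lambda$-diffuse* if $P_h(s'\mid s,a)\le\lambda$ whenever $s'$ is nonterminal.

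Every MDP is $1$-diffuse. In a $\lambda$-diffuse MDP, a history of length $h$ that ends in a nonterminal state has weight at most $\lambda^h$.

**Definition 3 (Effective depth and size).** For $\rho\in(0,\tau]$, let
$$d=\big|\{0\le h\le H-2:\lambda^h\ge\rho\}\big|,\qquad \Gamma=\max_{0\le h<d}\ \min\{A^h,S\}\,\lambda^h .$$

Thus $1\le\Gamma\le\min\{S,A^{H-2}\}$. For fixed $\lambda<1$ we have $d=O(\log(2/\rho))$.

## 4 Quantile Learning by Plateau Exchange

We first state the rigidity property and the algorithm built on it. We then give the regret upper bound and three lower bounds. All proofs are in the appendix.

### 4.1 PX–QRL Algorithm

**Proposition 1 (Rigidity).** Two policies in $\Pi_{\rm det}$ that agree on every history of weight at least $\rho_\tau$ have the same $\tau$-quantile.

The quantitative form of this fact, Lemma 1, says that it suffices to compare the actions at a history $x$ to accuracy $\rho/p(x)$. At stage $h$ there are two ways to reach that accuracy.

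The first is to play each of the $A^{h+1}$ action sequences about $\lambda^h/\rho^2$ times. The second is to pool data across histories ending in the same state, which takes about $SA\lambda^h/\rho^2$ episodes. PX–QRL uses the first method at early stages and the second at later stages.

The algorithm has a depth parameter $D$. From stage $D$ on it is *myopic*: it plays a fixed maximizer of $r_h(s,\cdot)$. Let $U_D(s,y)$ be the probability that myopic play from $(D,s)$ collects at least $y$. For $h<D$, define
$$U_h(s,a,y)=\sum_{s'}P_h(s'\mid s,a)\,U_{h+1}\big(s',y-r_h(s,a)\big),\qquad U_h(s,y)=\max_aU_h(s,a,y).$$
Ties are always broken in a fixed order, and the algorithm stops after $T$ episodes.

**Algorithm 1: PX–QRL**

*Input:* $\tau$, $T$, confidence $\delta\in(0,1)$, depth $D\in\{1,\ldots,H-1\}$, budget $B\ge1$.

1. Set $L=8\log(2HT/\delta)$, $n=\lceil10LB\rceil$, $N=\lceil100D^4L^2B\rceil$, and
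$$j=\min\{D,\ \lceil\log_AS\rceil,\ \lfloor\log_AB\rfloor\}.$$
2. Run Algorithm 2 for $N$ episodes to obtain estimates $\widehat U_h$.
3. Set $\mathcal V=\{0,1/T,\ldots,H\}$, $v_-=0$ and $v_+=H+1/T$. Choose any incumbent policy.
4. While $\mathcal V\cap(v_-,v_+)$ is nonempty, let $v$ be a median element of it and build a policy $\pi$ as follows.
   - **(a)** At stages $h\ge D$, $\pi$ is myopic. At stages $j\le h<D$, it maximizes $\widehat U_h(s_h,\cdot,v-r(x))$.
   - **(b)** For $h=j-1,\ldots,0$, play each sequence $(a_0,\ldots,a_h)$ for $n_h=\lceil n/A^{h+1}\rceil$ episodes, following $\pi$ after stage $h$. At each history $x$ of length $h$, let $\pi$ choose the action $a$ for which the most of these episodes began with $(x,a)$ and returned at least $v$.
   - **(c)** Play $\pi$ for $n$ episodes. If the fraction returning at least $v$ exceeds $1-\tau+\sqrt{L/n}$, set $v_-=v$ and make $\pi$ the incumbent. Otherwise set $v_+=v$.
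5. Play the incumbent in all remaining episodes.

The subroutine explores by following an uncertainty score $W$. It estimates the values for all targets $y$ at once.

**Algorithm 2: Exploration for all targets**

1. For $h<D$, initialize $W_h(s,a)=1$ and $\widehat U_h(s,a,\cdot)=0$. Write $W_h(s)$ and $\widehat U_h(s,y)$ for the maxima over $a$.
2. Divide the visits to each triple $(h,s,a)$ into batches of sizes $m_1=D$ and $m_{i+1}=\lfloor(1+1/D)m_i\rfloor$.
3. In each episode, maximize $W_h(s_h,\cdot)$ at stages $h<D$ and be myopic afterwards. Using the tables as they stood at the start of the episode, record for the visit at stage $h<D-1$
$$w=W_{h+1}(s_{h+1}),\qquad f(y)=\widehat U_{h+1}\big(s_{h+1},y-r_h(s_h,a_h)\big).$$
For $h=D-1$, record $w=0$ and $f(y)=\mathbf 1\{\text{the reward collected from stage }h\text{ on is at least }y\}$.
4. After the episode, consider each triple that has just completed a batch, say of size $m$. Let $\bar w$ and $\bar f$ be the batch averages. If $\bar w+DL/m<W_h(s,a)$, set $W_h(s,a)=\bar w+DL/m$ and $\widehat U_h(s,a,\cdot)=\bar f$.

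### 4.2 Theoretical Properties

#### 4.2.1 High-probability Regret Upper Bound

**Theorem 1 (Regret of PX–QRL).** Consider a $\lambda$-diffuse MDP with $\rho_\tau\ge\rho$. If $d\le D\le H-1$ and $B\ge A\Gamma/\rho^2$, then with probability at least $1-\delta$,
$$\operatorname{Reg}_\tau(T)\le135\,H D^4L^2B .$$

The number of states enters only through $\Gamma$. It does not appear in $L$. Restarting with growing budgets removes the need to know the instance parameters.

**Corollary 1 (Unknown parameters).** For every $\kappa\in(0,1)$ there is a learner that does not know $\rho_\tau$, $\lambda$ or $T$ and has the following guarantee. On every $\lambda$-diffuse MDP and for every $T$,
$$\mathbb E\operatorname{Reg}_\tau(T)\le C_\kappa HT^\kappa\log^2(2HT)+2H\big(H^4A\Gamma/\rho_\tau^2\big)^{1/\kappa}.$$
Here $\Gamma$ is evaluated at $\rho=\rho_\tau$, and $C_\kappa$ depends only on $\kappa$.

With $\kappa=1/2$ and $\lambda=1$, this applies to every MDP covered by [1]. The $\sqrt T$ term contains neither $S$ nor $A$, and the transient is polynomial.

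#### 4.2.2 Information-Theoretic Lower Bound for Quantile Regret

**Theorem 2 (Lower bound).** Let $S\ge4$, $\lambda\in(0,1]$ and $0<\rho\le\tau^2$. Set $c_\tau=\tau^2(1-\tau)/2048$. There are $\lambda$-diffuse MDPs $\mathcal M_0,\ldots,\mathcal M_K$ with $S$ states, $A$ actions, horizon $H$ and common rewards, where $\mathcal M_0$ has $\rho_\tau=\tau$ and the others have $\rho_\tau=\rho$. For every learner and every $T$, at least one of the following holds:
$$\mathbb E_0\operatorname{Reg}_\tau(T)\ge c_\tau(H-d)\min\Big\{T,\frac{A\Gamma}{\rho^2}\Big\},\qquad\text{or}\qquad\max_{i\ge1}\mathbb E_i\operatorname{Reg}_\tau(T)\ge\frac{(H-d)T}{8}.$$

Let $\mathfrak R(T)$ be the minimax expected regret over $\lambda$-diffuse MDPs of the given size with $\rho_\tau\ge\rho$. The learner may know all these parameters.

**Corollary 2 (Minimax regret).** Under the conditions of Theorem 2, for an absolute constant $C$,
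$$\frac{c_\tau}{2d}\ \le\ \frac{\mathfrak R(T)}{H\min\{T,\,A\Gamma/\rho^2\}}\ \le\ Cd^4\log^2(2HT).$$
In particular, for fixed $\tau$ and $T\ge A\Gamma/\rho^2$:

1. If $A$ and $\lambda=A^{-\theta}<1$ are fixed, then $\mathfrak R(T)=\widetilde\Theta\big(H\rho^{-2}\min\{S,A^H,\rho^{-1/\theta}\}^{(1-\theta)_+}\big)$.
2. If $\lambda=1$ and $S\ge A^{H-2}$, then $\mathfrak R(T)=\widetilde\Theta(A^{H-1}/\rho^2)$.

Theorem 2 also shows that the power $1/\kappa$ in Corollary 1 is necessary. Suppose a learner has expected regret at most $HT^\kappa$ on $\mathcal M_0$. Since $H-d\ge H/(2d)$, it has linear regret on some $\mathcal M_i$ whenever
$$(2d/c_\tau)^{1/(1-\kappa)}<T<\Big(\frac{c_\tau A\Gamma}{2d\rho^2}\Big)^{1/\kappa}.$$
So for a $\sqrt T$ guarantee, the transient $e^{\tau/\rho_\tau}$ can be lowered to $(A\Gamma/\rho_\tau^2)^2$ and no further, up to logarithms and powers of $H$.

#### 4.2.3 Lower Bounds for a Local Margin and for UCB–BQRL

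The minimum over policies in Definition 1 is essential. Suppose we assume only that the best policy has a wide plateau.

**Theorem 3 (One policy's plateau is not enough).** Let $S\ge4$, $H\ge3$ and $0<\rho\le\tau(1-\tau)/6$. For every learner and every $T$, there is a $\frac1{S-2}$-diffuse MDP with an optimal policy of plateau $\rho$ on which
$$\mathbb E\operatorname{Reg}_\tau(T)\ge\frac{H-2}{6}\min\Big\{T,\ \frac{\tau(1-\tau)(S-2)A}{1024\,\rho^2}\Big\}.$$

At $H=3$ and for large $T$, this is of order $SA/\rho^2$. Under $\rho_\tau\ge\rho$, Theorem 1 gives $\widetilde O(A^2/\rho^2)$ for every $S$.

The savings also cannot come from a sharper analysis of the algorithm in [1].

**Theorem 4 (UCB–BQRL pays quadratically in $S$).** Let $S\ge4$ and $H\ge3$. There is a $\frac1{S-2}$-diffuse MDP with $\rho_\tau=\tau$ on which UCB–BQRL, with any buffer schedule and confidence level, satisfies
$$\operatorname{Reg}_\tau(T)\ge\big(H-\tfrac52\big)\min\{T,\ S(S-2)A/8\}$$
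with probability at least $1-Se^{-SA/24}$.

## 5 Asset-Selling Example

Rigidity also bounds $\rho_\tau$ from above. Consider the asset-selling problem in [1], with ten stages, uniform offers in $\{0,\ldots,24\}$, and reward equal to the accepted offer divided by $24$. The post-sale state is terminal. Hence $A=2$, $\lambda=1/25$ and $\Gamma=1$.

Take $\tau=1/2$ and compare two policies that reject every offer before stage $8$. The first also rejects at stage $8$ and accepts at stage $9$, so its median is $12/24$. The second differs only in accepting offers of at least $13$ at stage $8$. Its return is at most $12/24$ with probability $(13/25)^2<1/2$, so its median is larger.

The two policies differ only at histories of weight at most $25^{-8}$. Proposition 1 therefore gives $\rho_{1/2}\le25^{-8}$. The transient term in the bound of [1] then exceeds $\exp(7\cdot10^{10})$. Our bound is far smaller, but $\rho_\tau^{-2}>10^{22}$ still makes it uninformative at practical values of $T$.

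## 6 Discussion

### 6.1 Toolkit Novelty

A standard analysis writes the loss of a policy as a sum of local errors and must make the whole sum small. Here it suffices to make each term smaller than $\rho$, because the plateau restores the full margin after every change. This exchange argument is the new ingredient. It is paired with an error bound weighted by the probability of a single history (Lemma 3).

### 6.2 Comparison with Prior Work

Theorem 2 of [1] states a lower bound of order $H\sqrt{AT}/\rho$ for every learner and all $T\ge c_0A/\rho^2$, on instances with $\rho_\tau=\rho$. This cannot hold for all such $T$: a learner tuned to $\rho$ has expected regret $O(\log^2T)$ by Theorem 1. The proof in [1] applies the $\sqrt{AT}$ bandit bound with a fixed gap, which is justified when $T$ is of order $A/\rho^2$. In that range it gives $HA/\rho^2$, in agreement with our rate for $\Gamma=1$.

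### 6.3 Role of the Root-Level Plateau Parameter

The threshold $\rho_\tau$ is positive in every finite MDP, but a large value is a strong structural condition. In a $\lambda$-diffuse MDP, suppose two policies agree before stage $h$ and have different quantiles. Then $\rho_\tau\le\lambda^h$. Guarantees in terms of $\rho_\tau$, including ours, are therefore informative when the quantile is decided at individually likely histories.

### 6.4 Limitations and Future Research

Our bounds differ by logarithms and a power of $d$. When $\lambda$ is close to $1$ and $S$ is small, this leaves a gap polynomial in $H$. We have not optimized the dependence on $\tau$, and we make no claim about running time.

## Appendix

For a target $v$, write $u_v(\pi)=\mathbb P(R^\pi\ge v)$. Call $\pi$ *$v$-good* if $V(\pi)\ge v$. Let $\pi^v$ be the policy that maximizes $U_h(s_h,\cdot,v-r(x))$ at stages $h<D$ and is myopic afterwards.

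Put $\Lambda=2HT/\delta\ge4$, so that $e^{-L}=\Lambda^{-8}$, and put $\sigma=\tau(1-\tau)$. In the constructions, unspecified rewards are zero, and unspecified transitions from nonterminal states lead to a terminal state *lose*.

### Proof of Theorem 1

**Counting episodes.** The bisection has at most $\lceil\log_2(HT+1)\rceil\le L$ rounds. Since $A^j\le B\le n$, each round uses at most $(2D+1)n$ episodes. Steps 2–4 therefore use at most
$$N+L(2D+1)n\le134D^4L^2B$$
episodes, each with regret at most $H$. If they do not finish within $T$ episodes, the bound already holds. So assume $T\ge N$, which gives $T\ge B\ge A/\rho^2$. It remains to show that, with probability at least $1-\delta$, the final incumbent has value at least $V^\star-1/T$.

**The switching stage.** We claim that
$$j<d\quad\Longrightarrow\quad B\ge SA\lambda^j/\rho^2\ge SA.\tag{1}$$
Suppose $j<d$, so that $j<D$ and $\lambda^j\ge\rho$. If $A^j<S$, then $j=\lfloor\log_AB\rfloor$. But then $B\ge A\Gamma/\rho^2\ge A^{j+1}\lambda^j/\rho^2\ge A^{j+1}$, a contradiction. Hence $A^j\ge S$ and $\Gamma\ge S\lambda^j$, which proves (1).

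When $j<d$, (1) gives $SA\le T$, so Lemma 3 applies and we work on its event. When $j\ge d$, we do not need it.

**One round.** Consider a round with $v\le V^\star$. By Lemma 2, $\pi^v$ is $v$-good. We turn $\pi^v$ into the learned policy $\pi$ by changing one decision at a time. By Lemma 1, $\pi$ is $v$-good provided that each change lowers $u_v$ by less than $\rho$.

This is automatic at a history that has weight below $\rho$ or ends in a terminal state. Call the other histories *heavy*. A heavy history of length $h<D$ satisfies $\rho\le p(x)\le\lambda^h$, so $h<d$.

First change stages $h=j,\ldots,D-1$, in increasing order. When we change the action at a heavy history $x$, all later stages still follow $\pi^v$. With $y=v-r(x)$, the loss is at most
$$p(x)\big[U_h(s_h,y)-U_h(s_h,\pi(x),y)\big]\le2p(x)\max_a\big|\widehat U_h-U_h\big|(s_h,a,y)<\sqrt{p(x)\,SA/B}\le\rho .$$
The strict inequality is Lemma 3. The last one uses $p(x)\le\lambda^j$ and (1), which applies because $j\le h<d$.

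Next change stages $h=j-1,\ldots,0$, in decreasing order. Now the earlier stages follow $\pi^v$ and the later stages follow $\pi$. Only heavy histories that agree with $\pi^v$ matter. There are at most $1/\rho$ of them at each length.

Condition on the data collected before step 4(b) processes stage $h$. For such a history $x$ and an action $a$, the count used there is binomial with $n_h$ trials and success probability
$$\mu(x,a)=p(x)\,\mathbb P(\text{return}\ge v\mid x,\ a,\ \text{then }\pi)\le\lambda^h .$$
Since $A^h<S$ and $h<d$, we have $\Gamma\ge A^h\lambda^h$, and hence $n_h\ge10L\lambda^h/\rho^2$. Using $\rho\le\lambda^h$, Bernstein's inequality gives, for the empirical frequency $\widehat\mu$,
$$\mathbb P\big(|\widehat\mu-\mu|\ge\rho/2\big)\le2\exp\Big(-\frac{3n_h\rho^2}{28\lambda^h}\Big)\le2e^{-L}.$$
Outside these events, the change at $x$ loses $\mu(x,\pi^v(x))-\mu(x,\pi(x))<\rho$. Thus $\pi$ is $v$-good.

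**The test.** In any round, Hoeffding's inequality puts the fraction in step 4(c) within $\sqrt{L/n}$ of $u_v(\pi)$, except with probability $2e^{-2L}$. Since $\sqrt{L/n}<\rho/2$, Lemma 1 shows that the test accepts exactly when $\pi$ is $v$-good. It therefore accepts when $v\le V^\star$ and rejects when $v>V^\star$.

Consequently the incumbent always has value at least $v_-$, and $v_+>V^\star$ throughout. At the end, $v_+=v_-+1/T$.

There are at most $HT$ rounds, each involving at most $HA/\rho+1\le2HT$ estimates. Together with Lemma 3, the failure probability is at most $2\Lambda^{-6}+\delta/2\le\delta$. ∎

### Proof of Theorem 2

Choose $\ell<d$ attaining the maximum that defines $\Gamma$. Set
$$p=\lambda^\ell,\qquad\Delta=\rho/p\le1,\qquad G=H-\ell-1\ge H-d .$$
Define $q_0$, $q_1$ and $m$ as follows.

- If $\Delta\le\tau$, let $q_0=q_1=1-\tau$ and $m=\lfloor\sigma/(32\Delta^2)\rfloor$.
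- If $\Delta>\tau$, then $p<\rho/\tau\le\tau$. Let $q_0=0$, $q_1=(1-\tau)/(1-p)$ and $m=0$.

In both cases $q_0$, $q_0+\Delta$ and $q_1$ lie in $[0,1]$, and
$$pq_0+(1-p)q_1=1-\tau,\qquad m+1\ge\frac{\tau^2(1-\tau)}{32\Delta^2}.\tag{2}$$

**The instances.** There are three terminal states, *win*, *safe* and *lose*. At each stage after $\ell$ they pay $1$, $1/2$ and $0$, respectively. One initial action leads to *safe*. We call the other initial actions, and policies that use them, *risky*.

The only *live* state at stage $0$ is $\bar s$. At stage $1\le h\le\ell$ there are $k_h=\min\{(A-1)A^{h-1},S-3\}$ live states. Give every live state–action pair before stage $\ell$, apart from the safe one, a live successor, so that every live state has a predecessor. Such a pair moves to its successor with probability $\lambda$. With the remaining probability it terminates, and then it goes to *win* with conditional probability $q_1$ and to *lose* otherwise.

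The live pairs at stage $\ell$, again excluding the safe one, are the *arms*. Their number $K$ satisfies $K\ge\frac14A\min\{A^\ell,S\}$, so $Kp\ge A\Gamma/4$. In $\mathcal M_0$, every arm leads to *win* with probability $q_0$ and otherwise to *lose*. In $\mathcal M_i$, arm $i$ has winning probability $q_0+\Delta$ instead. All these MDPs are $\lambda$-diffuse.

**Their values.** A risky deterministic policy follows one live path, and it reaches that path's arm with probability $p$. Its return is $0$ or $G$. By (2), the return is $0$ with probability $\tau$, so the policy has quantile $0$ and plateau $\tau$.

The one exception is a policy aimed at arm $i$ in $\mathcal M_i$. It returns $0$ with probability $\tau-\rho$, so it has quantile $G$ and plateau $\rho$. A safe policy has quantile $G/2$ and plateau $\tau$. This gives the stated plateau thresholds.

**Change of measure.** Let $Z$ be the number of risky episodes, so that $\mathbb E_0\operatorname{Reg}_\tau(T)=\frac G2\,\mathbb E_0Z$. By (2),
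$$\frac{K(m+1)}{p}\ge\frac{\tau^2(1-\tau)}{128}\cdot\frac{A\Gamma}{\rho^2}.$$
The first alternative of the theorem therefore holds if $\mathbb E_0Z>\frac18\min\{T,K(m+1)/p\}$. Assume this inequality fails.

Let $Z_i$ count the episodes in which arm $i$ is actually reached. Since $\sum_i\mathbb E_0Z_i=p\,\mathbb E_0Z$, some arm has $\mathbb E_0Z_i\le(m+1)/8$. By Markov's inequality, the event $E=\{Z_i\le m,\ Z\le T/2\}$ has $\mathbb P_0(E)\ge1-\frac18-\frac14=\frac58$.

Draw the outcomes of arm $i$ in advance. Then $E$ is determined by the first $m$ of them, together with randomness that has the same law in $\mathcal M_0$ and $\mathcal M_i$. If $m=0$, it follows that $\mathbb P_i(E)=\mathbb P_0(E)$. Otherwise $q_0=1-\tau$, and the Bernoulli divergence satisfies $\mathrm{kl}(q_0+\Delta,q_0)\le\Delta^2/\sigma$. Pinsker's inequality gives
$$|\mathbb P_i(E)-\mathbb P_0(E)|\le\sqrt{m\Delta^2/(2\sigma)}\le\tfrac18 .$$
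Thus $\mathbb P_i(E)\ge1/2$. On $E$ at least $T/2$ episodes are safe, and each costs $G/2$ in $\mathcal M_i$. Hence $\mathbb E_i\operatorname{Reg}_\tau(T)\ge GT/8$. ∎

### Proof of Theorem 3

Use terminal states *win* and *lose*, where *win* pays $1$ at each stage from $2$ on. Call the other $k=S-2$ states, which include $\bar s$, *contexts*. Every initial action leads to a uniformly random context.

Each context has a hidden correct action, drawn independently and uniformly. At stage $1$, the correct action wins with probability $1-\tau+\rho$. Every other action wins with probability $1-\tau-3\rho$.

A policy that is correct on a fraction $\phi$ of the contexts returns $0$ with probability $\tau+3\rho-4\rho\phi$. Its quantile is $H-2$ if $\phi>3/4$ and $0$ otherwise. A policy with $\phi=1$ is optimal and has plateau $\rho$.

Fix a context and the correct actions of all other contexts. Let $\mathbb P_a$ be the law when $a$ is correct in the fixed context, and let $\mathbb P_0$ be the law when no action is correct there. One observation has divergence
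$$\mathrm{kl}(1-\tau-3\rho,\ 1-\tau+\rho)\le\frac{16\rho^2}{(1-\tau+\rho)(\tau-\rho)}\le\frac{32\rho^2}{\sigma}.$$
Before episode $t$, the context is visited at stage $1$ an expected $t/k$ times. The chain rule for divergence, Pinsker's inequality and Jensen's inequality give
$$\frac1A\sum_a\mathbb P_a(\pi^t\text{ plays }a\text{ in this context})\le\frac1A+\sqrt{\frac{16\rho^2t}{\sigma kA}} .$$
For $t\le\sigma kA/(1024\rho^2)$, the right side is at most $5/8$. Averaging over contexts gives $\mathbb E\phi\le5/8$, so $\mathbb P(\phi>3/4)\le5/6$.

Each such episode therefore has average regret at least $(H-2)/6$. Sum over $t$ and fix a choice of correct actions that attains at least the average. ∎

### Proof of Theorem 4

Use the same states and the same rewards for *win* as in Theorem 3. At stage $0$ in state $\bar s$, action $1$ pays $1/2$ and leads to a uniformly random context. Every other initial action leads to *win*. At stage $1$, every action in every context leads to *lose*.

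All returns are deterministic, so $\rho_\tau=\tau$. Each episode that starts with action $1$ has regret $H-5/2$.

UCB–BQRL maximizes an average of quantiles over all policies and all kernels in its confidence set. For a row with $m$ observations, that set is an $\ell_1$ ball around the empirical row. By the condition on $c$ in [1], its radius is at least
$$\sqrt{2\log(2^S-2)/\max\{1,m\}}\ \ge\ \sqrt{S/\max\{1,m\}} .$$
A row with $m\le S/4$ thus has radius at least $2$ and is unconstrained.

Suppose every context has been visited at most $SA/4$ times at stage $1$. Then each context has an unconstrained action. The confidence set contains a kernel in which action $1$ leads only to contexts, these unconstrained actions lead to *win*, and *win* is absorbing. Under this kernel, a policy starting with action $1$ returns $H-3/2$ surely. Every other initial action returns at most $H-2$ under every kernel. So the algorithm chooses action $1$, whatever its buffer.

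In the first $\lfloor S(S-2)A/8\rfloor$ episodes, each context's count is dominated by a binomial variable of mean at most $SA/8$. By Chernoff's bound, it exceeds $SA/4$ with probability at most $e^{-SA/24}$. A union bound over the contexts finishes the proof. ∎

### Proof of Proposition 1

Let $\pi$ and $\pi'$ be the two policies, and put $v=V(\pi)$. Weights do not increase when a history is extended. The histories of weight below $\rho_\tau$ therefore form finitely many disjoint subtrees.

Replace $\pi$ by $\pi'$ on these subtrees, one at a time. Each replacement changes $u_v$ by less than $\rho_\tau$, so by Lemma 1 every intermediate policy is $v$-good. Hence $V(\pi')\ge V(\pi)$. The reverse inequality follows by symmetry. ∎

### Proof of Corollary 1

In epoch $k=0,1,\ldots$, run PX–QRL afresh for $2^k$ episodes with
$$D=H-1,\qquad\delta=2^{-k-1},\qquad B=\max\{1,2^{\kappa k}/H^4\}.$$
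The epochs with $2^{\kappa k}<H^4A\Gamma/\rho_\tau^2$ have total length at most $2(H^4A\Gamma/\rho_\tau^2)^{1/\kappa}$. In every later epoch Theorem 1 applies, and the expected regret is $O\big(H2^{\kappa k}\log^2(H4^{k+1})\big)$. Sum over $k\le\log_2T$. ∎

### Proof of Corollary 2

For the upper bound, apply Theorem 1 with $D=d$, $B=A\Gamma/\rho^2$ and $\delta=1/(2T)$, and use $\operatorname{Reg}_\tau(T)\le HT$. For the lower bound, all the instances of Theorem 2 belong to the class. Either alternative suffices, because $H\ge d+1$ implies $H-d\ge H/(2d)$.

Now fix $A$ and $\lambda=A^{-\theta}<1$, so that $d=O(\log(2/\rho))$. If $\theta\ge1$, then $\Gamma=1$. If $\theta<1$, the function $h\mapsto\min\{A^h,S\}\lambda^h$ equals $A^{(1-\theta)h}$ while $A^h\le S$, and it decreases afterwards. Hence, with constants depending on $A$,
$$\Gamma\asymp\min\{S,A^d\}^{1-\theta},\qquad A^d\asymp\min\{A^H,\rho^{-1/\theta}\}.$$

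If $\lambda=1$ and $S\ge A^{H-2}$, then $\Gamma=A^{H-2}$. The condition $T\ge A^{H-1}/\rho^2$ gives $H\le1+\log_2T$, so all powers of $H$ and $d$ are logarithmic factors. ∎

### Technical Lemmas

**Lemma 1 (Gap and exchange).** Fix a target $v$.

1. If $\pi$ is $v$-good, then $u_v(\pi)\ge1-\tau+\rho_\tau$. Otherwise $u_v(\pi)\le1-\tau$.
2. If $\pi$ is $v$-good and $u_v(\pi)-u_v(\pi')<\rho_\tau$, then $\pi'$ is $v$-good.
3. Suppose $\pi$ and $\pi'$ differ only at a history $x$ and its extensions. Then $u_v(\pi)-u_v(\pi')$ is zero if the actions in $x$ disagree with $\pi$. Otherwise it is $p(x)$ times the difference of their conditional probabilities, given $x$, of returning at least $v$.

*Proof.* If $V(\pi)\ge v$, then $\mathbb P(R^\pi<v)\le\mathbb P(R^\pi<V(\pi))\le\tau-\rho_\tau$. If $V(\pi)<v$, then $\mathbb P(R^\pi<v)\ge\mathbb P(R^\pi\le V(\pi))\ge\tau$. This proves part 1.

In part 2 we get $u_v(\pi')>1-\tau$, so part 1 shows that $\pi'$ is $v$-good. For part 3, trajectories that do not pass through $x$ have the same probability under both policies. ∎

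**Lemma 2 (Truncation).** Under the conditions of Theorem 1, $\pi^v$ is $v$-good for every $v\le V^\star$.

*Proof.* Start from an optimal policy, which is $v$-good. If $D=H-1$, making its last action myopic cannot lower the return.

If $D\le H-2$, then $D\ge d$ implies $\lambda^D<\rho$. Every history of length $D$ then has weight below $\rho$ or ends in a terminal state. Switch to myopic play from these histories onward, one history at a time. By Lemma 1, the policy stays $v$-good.

In both cases some $v$-good policy is myopic from stage $D$. By backward induction, $\pi^v$ maximizes $u_v$ among policies that are myopic from stage $D$. So it is $v$-good by Lemma 1. ∎

**Lemma 3 (History-weighted accuracy).** Suppose $N\le T$ and $SA\le T$. With probability at least $1-\delta/2$, the output of Algorithm 2 satisfies
$$p(x)\,\big|\widehat U_h(s_h,a,y)-U_h(s_h,a,y)\big|^2<\frac{SA}{4B},\qquad y=v-r(x),$$
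for every history $x$ of length $h<D$, every action $a$ and every $v\in\mathcal V$.

*Proof.* Let $Y_h=\{v-r(x):v\in\mathcal V,\ x\text{ of length }h\}$, where histories of weight zero are included. Then $|Y_h|\le(HT+1)(SA)^h$. Moreover, $y\in Y_h$ implies $y-r_h(s,a)\in Y_{h+1}$.

**Concentration.** For each triple $(h,s,a)$, draw in advance an i.i.d. sequence of successors. For $h=D-1$, also draw the myopic continuations. Each batch is then a fixed block of one of these sequences. For every batch, of size $m$ say, we require two events.

- **(E1)** For every $y\in Y_h$, the batch average of $U_{h+1}(s',y-r_h(s,a))$ is within $\sqrt{DL/m}$ of $U_h(s,a,y)$. For $h=D-1$, we average the recorded indicators instead.
- **(E2)** For every $s'$, its batch frequency $\widehat P$ and its true probability $P$ satisfy $P\le\widehat P+\sqrt{2PL/m}$.

There are at most $\Lambda^{D+2}$ requirements of the first kind. By Hoeffding's inequality, each fails with probability at most $2\Lambda^{-16D}$. There are at most $\Lambda^3$ of the second kind. By Chernoff's bound, each fails with probability at most $\Lambda^{-8}$. The total failure probability is at most $1/\Lambda\le\delta/2$. Assume that all requirements hold.

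**The score bounds the error.** We claim that at all times, for $y\in Y_h$,
$$\big|\widehat U_h(s,a,y)-U_h(s,a,y)\big|\le\sqrt{(D-h)\,W_h(s,a)}.\tag{3}$$
This holds initially because $W=1$. Suppose it holds before an update. Taking maxima over actions, a recorded value $f(y)$ differs from the corresponding term in (E1) by at most $\sqrt{(D-h-1)w}$. By Jensen's and the Cauchy–Schwarz inequalities, the error after the update is at most
$$\sqrt{DL/m}+\sqrt{(D-h-1)\bar w}\ \le\ \sqrt{(D-h)(\bar w+DL/m)} .$$
This proves (3).

**The root score bounds the others.** Since $\sqrt{2PL/m}\le\frac{P}{D+1}+\frac{DL}{m}$, event (E2) gives $P\le(1+1/D)(\widehat P+DL/m)$.

Scores never increase. So if a triple with $h<D-1$ has been updated, the batch behind its last update gives
$$W_h(s,a)\ge\widehat P\,W_{h+1}(s')+DL/m$$
for the current scores. Since $W_{h+1}(s')\le1$, we obtain
$$P_h(s'\mid s,a)\,W_{h+1}(s')\le(1+1/D)\,W_h(s).$$
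This also holds for a triple that was never updated, because its score is $1$. Chaining these inequalities along $x$ yields
$$p(x)\,W_h(s_h)\le e\,W_0(\bar s).\tag{4}$$

**The root score is small.** The batch sizes satisfy $m_{i+1}\ge(1+\frac1{2D})m_i$. A triple therefore completes at most $1+3D\log T\le DL$ batches.

Let $\Sigma_h$ be the sum of $W_h(s_h)$ over the $N$ episodes, with scores taken at the start of each episode, and let $\Sigma_D=0$. The chosen action attains the maximum $W_h(s_h)$. The first batch of a triple contributes at most $D$ to $\Sigma_h$. Batch $i+1$ contributes at most
$$\frac{m_{i+1}}{m_i}\Big(DL+\sum_{\text{batch }i}w\Big).$$
The values $w$ recorded at stage $h$ sum to $\Sigma_{h+1}$. Therefore
$$\Sigma_h\le3D^2L^2SA+(1+1/D)\,\Sigma_{h+1},\qquad\text{and so}\qquad\Sigma_0\le3eD^3L^2SA .$$
Since scores never increase, the final root score is at most $\Sigma_0/N$. Combining this with (3) and (4), the quantity in the lemma is at most
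$$\frac{3e^2D^4L^2SA}{N}\le\frac{3e^2}{100}\cdot\frac{SA}{B}<\frac{SA}{4B}.\qquad∎$$
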